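# Two Comparisons Suffice: A Short Analysis of Unified Hybrid RL

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the hybrid reinforcement learning (RL) framework of Huang, Li, Shi, Shen and Yang (2025), in which an agent starts from $N_0$ offline trajectories, explores optimistically for $N_1$ episodes, and returns a pessimistic policy. Their main results bound the sub-optimality gap and the average regret by $\tilde O(1/\sqrt{N_0/\mathtt C+N_1})$, each with its own concentrability coefficient $\mathtt C$. We prove both results by one short argument with explicit constants, for the same algorithm and under the hypotheses used in the original proofs. For the gap, we compare the output with an optimal policy and with the executed policies. For the regret, we use offline coverage in a single episode. The argument also removes a step of the original gap proof that fails for optimistic exploration. Finally, we prove the matching lower bounds by multiplying two likelihood ratios, on a bandit whose concentrability coefficients can be computed exactly.

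## 1 Introduction

An online RL agent pays for its information by trying policies that may be poor. An offline agent avoids this cost, but can only be as good as its dataset allows. The usual remedies point in opposite directions: optimism online, and pessimism offline.

*Hybrid learning* gives the agent both sources of data [Xie et al., 2021; Song et al., 2023; Tan and Xu, 2024]. Huang et al. [2025] proposed a general framework for it, built on any oracle that supplies confidence intervals for policy values. Their Theorems 3.1 and 3.2 say that $N_0$ offline trajectories are worth $N_0/\mathtt C$ online episodes. For the sub-optimality gap, $\mathtt C$ measures coverage of an optimal policy. For the regret, it measures coverage of the sub-optimal policies. Their Theorem 5.1 gives matching lower bounds. Appendix A discusses further literature.

The three statements share one rate, but their proofs are separate, and the regret and lower bound proofs take considerable computation. This raises a question:

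*How little is needed to prove the effective sample size $N_0/\mathtt C+N_1$?*

Our answer has three parts, compared with the original proofs in Table 1.

- **Sub-optimality gap.** The pessimistic output competes with every policy. Comparing it with an optimal policy gives the offline rate, and comparing it with the executed policies gives the online rate. We then add the two inequalities. The original proof instead needs online exploration to shrink the uncertainty of the optimal policy, which need not happen (Section 4).
- **Regret.** Some episode is at least as bad as the average. Offline coverage of that one episode gives the offline rate, and we add the usual online bound.
- **Lower bounds.** For two bandits that differ by a sign, the product of the likelihood ratios is at least $1/2$ on every history. Both lower bounds follow from this.

The optimism and pessimism inequalities and the two-point method are classical. Our contribution is the short derivation of the three theorems from them. The proofs import nothing beyond the Cauchy–Schwarz and Jensen inequalities.

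**Table 1.** Ingredients of the proofs.

| Result | Huang et al. [2025] | This paper |
|---|---|---|
| Gap | Online decay of the uncertainty of $\pi^*$ (fails in general) | Comparison with $\pi^*$ and with $\pi_t$ |
| Regret | A harmonic mean in every episode, then a nonlinear sum rearranged and bounded by two uses of Cauchy–Schwarz | One episode, plus the online bound already used for the gap |
| Lower bounds | An imported reduction to estimation, a prior on a circle, a fingerprinting lemma and a second-moment lemma | One product of likelihood ratios |

## 2 Problem Formulation

**Notations.** We write $[N]=\{1,\dots,N\}$. The symbol $\tilde O$ hides logarithmic factors. We use the conventions $1/\infty=0$, $1/0=\infty$, $0\cdot\infty=0$ and $\sup\emptyset=0$.

### 2.1 Preliminaries

**Reinforcement Learning.** The environment is an unknown member $\mathcal M^*$ of a class of episodic Markov decision processes (MDPs) with horizon $H$ and rewards in $[0,1]$. Let $V^\pi_{\mathcal M}$ be the expected total reward of a Markov policy $\pi$ in $\mathcal M$, and abbreviate $V^\pi=V^\pi_{\mathcal M^*}$. Fix any optimal policy $\pi^*$.

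### 2.2 Hybrid Learning

The agent receives a dataset $\mathcal D_0$ of $N_0\ge1$ independent trajectories, generated in $\mathcal M^*$ by a behavior policy $\rho$. It then executes policies $\pi_1,\dots,\pi_{N_1}$, where $N_1\geq 1$, observes trajectories $\tau_1,\dots,\tau_{N_1}$, and outputs a policy $\hat\pi$.

**Sub-optimality Gap Minimization.** The first metric is $\text{Sub-opt}(\hat\pi)$, where $\text{Sub-opt}(\pi)=V^{\pi^*}-V^\pi$.

**Regret Minimization.** The second is $\text{Regret}(N_1)=\sum_{t=1}^{N_1}\text{Sub-opt}(\pi_t)$.

## 3 The Unified Hybrid RL Framework

The algorithm and the two definitions in this section are due to Huang et al. [2025].

### 3.1 The Algorithm

**Oracle Algorithm.** Given a dataset, an oracle $\mathtt{Alg}$ returns a value estimate and a nonnegative uncertainty for every policy. For $t\in[N_1+1]$, let $(\hat V_t^\pi,\hat{\mathtt U}_t^\pi)$ be its answer on $\mathcal D_0\cup\{\tau_1,\dots,\tau_{t-1}\}$.

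> **Algorithm 1 (Hybrid RL).**
>
> 1. For $t=1,\dots,N_1$, execute $\pi_t\in\arg\max_\pi\,(\hat V_t^\pi+\hat{\mathtt U}_t^\pi)$ and record $\tau_t$.
> 2. Output $\hat\pi\in\arg\max_\pi\,(\hat V_{N_1+1}^\pi-\hat{\mathtt U}_{N_1+1}^\pi)$.

### 3.2 Theoretical Analysis

**Definition 3.1 (Uncertainty level).** For a policy $\pi$, let $\tilde V^\pi$ be an estimator based on $\mathcal D_0$ that minimizes the worst-case risk
$$\sup_{\mathcal M}\ \mathbb E_{\mathcal D_0\sim(\mathcal M,\rho)}\big|V^\pi_{\mathcal M}-\tilde V^\pi\big|$$
over the model class. The uncertainty level $\mathtt U(\pi)$ is the risk of this estimator at $\mathcal M^*$.

**Definition 3.2 (Concentrability coefficient).** Set
$$\mathtt C(\pi|\rho)=\left(\frac{\mathtt U(\pi)}{\mathtt U(\rho)}\right)^2,\qquad \mathtt C(\pi^{-\varepsilon}|\rho)=\sup\{\mathtt C(\pi|\rho):\text{Sub-opt}(\pi)\ge\varepsilon\}.$$
If $\mathtt U(\rho)=0$, we take $\mathtt C(\pi|\rho)=\infty$.

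We write $\kappa=\sqrt{N_0}\,\mathtt U(\rho)$. In every model, the average offline return is an unbiased estimate of the value of $\rho$, with standard deviation at most $H/(2\sqrt{N_0})$. The minimax estimator has no larger worst-case risk, so $\kappa\le H/2$. In the same way, $\kappa\le1/2$ when returns lie in $[0,1]$.

**Assumption 3.1 (Oracle conditions).** The oracle satisfies (M), and each of (V), (E) and (O) holds with probability at least $1-\delta$.

- **(V) Validity:** $|V^\pi-\hat V_t^\pi|\le\hat{\mathtt U}_t^\pi$ for all $\pi$ and $t\in[N_1+1]$.
- **(E) Eluder-type condition:** $\sum_{t=1}^{N_1}(\hat{\mathtt U}_t^{\pi_t})^2\le C_{\mathtt{Alg}}^2$.
- **(O) Offline accuracy:** $\hat{\mathtt U}_1^\pi\le C_{\mathtt{Alg}}\,\mathtt U(\pi)$ for all $\pi$.
- **(M) Monotonicity:** adding data does not increase the uncertainty of any policy.

These are the conditions used by Huang et al. Condition (V) is their oracle guarantee; Remark B.1 covers the reading in which each call has its own failure probability. Condition (O) is assumed just before their Theorem 3.1. They impose (E) on uncertainties computed from the online trajectories alone, which implies our form by (M).

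Condition (M) is invoked as a fact in their Appendix B and is used in both of their proofs. It cannot simply be dropped. If the oracle's last answer is replaced by the interval $[0,H]$ for every policy, the other conditions survive and Algorithm 1 may output any policy.

**Theorem 3.1.** *Under Assumption 3.1, with probability at least $1-3\delta$,*
$$\text{Sub-opt}(\hat\pi)\le\frac{(2\kappa+4)\,C_{\mathtt{Alg}}}{\sqrt{N_0/\mathtt C(\pi^*|\rho)+N_1}}.$$

**Theorem 3.2.** *On the same event, for every $\varepsilon>0$,*
$$\text{Regret}(N_1)\le N_1\max\left\{\varepsilon,\ \frac{(2\kappa+2)\,C_{\mathtt{Alg}}}{\sqrt{N_0/\mathtt C(\pi^{-\varepsilon}|\rho)+N_1}}\right\}.$$

The two theorems are proved together in Appendix B.

**Remark 3.1.** These statements contain Theorems 3.1 and 3.2 of Huang et al. That paper suppresses the range of the return and uses $\mathtt U(\rho)=\tilde O(1/\sqrt{N_0})$, that is, $\kappa=\tilde O(1)$. With this convention, our Theorem 3.1 gives their gap bound.

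Their definition also stipulates $\mathtt C\ge1$. For $\varepsilon=\ell/\sqrt{N_0+N_1}$ this gives $\varepsilon\le\ell/\sqrt{N_0/\mathtt C+N_1}$, so
$$\text{Regret}(N_1)\le\max\{\ell,(2\kappa+2)C_{\mathtt{Alg}}\}\,\sqrt{N_1}\sqrt{\frac{N_1}{N_0/\mathtt C(\pi^{-\varepsilon}|\rho)+N_1}}.$$
Taking $\ell=\min\{1,C_{\mathtt{Alg}}\}$ yields their regret bound. When $C_{\mathtt{Alg}}\ge1$, so does every $\ell=\tilde O(1)$.

## 4 An Example

For the online half of the gap bound, Huang et al. [2025, Appendix B] assert that $\pi_t$ is at least as uncertain as $\pi^*$. From this, (M) and (E), they deduce $\hat{\mathtt U}_{N_1+1}^{\pi^*}=\tilde O(C_{\mathtt{Alg}}/\sqrt{N_1})$. The assertion would hold if $\pi_t$ maximized the uncertainty, but Algorithm 1 maximizes the upper confidence bound. The following example, which our proofs do not use, shows the difference.

Take two arms with deterministic rewards $1$ and $1-\eta$, where $0<\eta<1/\sqrt{N_0+N_1}$. Let $\rho$ play the second arm. Use the Hoeffding oracle with a logarithmic factor $\beta\ge1$:

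- An arm with $k\ge1$ samples gets its empirical mean and uncertainty $\min\{1,\beta/\sqrt k\}$.
- An unseen arm gets estimate $0$ and uncertainty $1$.
- Randomized policies get the corresponding averages.

The first arm has upper confidence bound $1$, and the second always has a larger one. So the first arm is never played. Conditions (V) and (M) hold, and (E) holds with $C_{\mathtt{Alg}}^2=\beta^2(1+\log N_1)$ because $\hat{\mathtt U}_t^{\pi_t}\le\beta/\sqrt t$. Yet $\hat{\mathtt U}_t^{\pi^*}=1$ throughout, whether or not the offline samples are counted.

The output is the second arm, whose gap $\eta$ is small. It is the uncertainty of the executed policy that certifies this.

## 5 Lower Bounds

We next prove Theorem 5.1 of Huang et al. [2025], with explicit constants and for any prescribed coverage. As in their proof, the instance is drawn from a hard family depending on the sample sizes, and uncertainty levels refer to that family. Our family is different from theirs.

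**Theorem 5.1.** *Let $N_0,N_1\ge1$ and $c\in[1,\infty)$. There are a class of two MDPs and a behavior policy $\rho$ such that, in both MDPs,*
$$\mathtt C(\pi^*|\rho)=\mathtt C(\pi^{-\varepsilon}|\rho)=c\qquad\text{for all }0<\varepsilon\le\frac1{\sqrt{2(N_0+N_1)}}.$$
*If $\mathcal M^*$ is drawn uniformly from this class, then for every hybrid RL algorithm, each of the events*
$$\text{Sub-opt}(\hat\pi)\ge\frac1{\sqrt{8(N_0/c+N_1)}},\qquad \text{Regret}(N_1)\ge\frac{N_1}{\sqrt{8(N_0/c+N_1)}}$$
*has probability at least $1/8$. In particular, lower bounds of the same order hold in expectation.*

*Proof sketch.* Action $a\in\{-1,1/\sqrt c,1\}$ has mean reward $(1+\sigma\theta a)/2$ for an unknown sign $\sigma$, and $\rho$ plays $1/\sqrt c$. Every policy value is affine in $\sigma$, so the concentrability coefficient is a squared ratio of slopes. The squares of all offline and online actions sum to at most $N_0/c+N_1$, which limits how well $\sigma$ can be guessed. Appendix C has the full proof.

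## 6 Conclusion

The hybrid upper bounds follow by bounding one number twice, once with offline data and once with online data, and adding the results. The lower bounds follow from the difficulty of guessing one sign. We have treated the general theorems; checking Assumption 3.1 for a particular oracle is a separate task, which we do not revisit.

## Appendix A. Related Works

**Offline RL.** A pessimistic policy competes with any comparator, up to that comparator's uncertainty. This is inequality (2) below, and it is standard; see Buckman et al. [2021] and Jiang and Xie [2025, Section 4.1].

**Hybrid RL.** Xie et al. [2021] and Li et al. [2023] treat tabular MDPs, Wagenmaker and Pacchiano [2023] treat linear MDPs, and Song et al. [2023] and Tan and Xu [2024] allow general function approximation.

The closest work is Huang et al. [2025]. We keep their offline estimate (3) and their comparison with $\pi^*$. Their tabular corollary (their Appendix C.1) already combines two regret bounds after summing over episodes, although their general proof does so within each episode. Their lower bound builds on the reduction of He et al. [2022].

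Wu et al. [2026] study optimistic exploration with a pessimistic output under transition shift. Their results concern tabular MDPs, Bernstein bonuses and a density-ratio coefficient. We know of no other proof of the theorems for a general oracle.

**Online Bandits.** Inequality (1) below is the usual optimism lemma; see Foster and Rakhlin [2023]. Sampling by upper confidence bounds and certifying the output through the lower confidence bounds of sampled points is known in Gaussian process optimization [Bogunovic et al., 2018]. The online half of our gap proof applies that idea.

**Hybrid Bandits.** Cheung and Lyu [2024] and Sentenac et al. [2025] prove regret bounds for finitely many arms, with information-theoretic lower bounds in terms of offline sample counts. Chandak et al. [2026] give bounds for linear bandits. Our lower bound uses Le Cam's two-point method, with a pointwise form of the Hellinger affinity argument [Tsybakov, 2009, Chapter 2]. The instance is chosen so that the minimax coefficient of Definition 3.2 is explicit.

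## Appendix B. Proofs of Main Results

*Proof of Theorems 3.1 and 3.2.* Work on the event where (V), (E) and (O) all hold. It has probability at least $1-3\delta$.

Let $t\in[N_1]$ and let $\pi$ be any policy. By (V) and the choice of $\pi_t$,
$$V^{\pi^*}\le\hat V_t^{\pi^*}+\hat{\mathtt U}_t^{\pi^*}\le\hat V_t^{\pi_t}+\hat{\mathtt U}_t^{\pi_t}\le V^{\pi_t}+2\hat{\mathtt U}_t^{\pi_t}.\tag{1}$$
By (V), the choice of $\hat\pi$, and (M),
$$V^{\hat\pi}\ge\hat V_{N_1+1}^{\hat\pi}-\hat{\mathtt U}_{N_1+1}^{\hat\pi}\ge\hat V_{N_1+1}^{\pi}-\hat{\mathtt U}_{N_1+1}^{\pi}\ge V^\pi-2\hat{\mathtt U}_t^\pi.\tag{2}$$
Conditions (M) and (O) give $\hat{\mathtt U}_t^\pi\le C_{\mathtt{Alg}}\mathtt U(\pi)$. By the definitions of $\mathtt C$ and $\kappa$,
$$\hat{\mathtt U}_t^\pi\sqrt{N_0/\mathtt C(\pi|\rho)}\le\kappa\,C_{\mathtt{Alg}}.\tag{3}$$
Condition (E) and Cauchy–Schwarz give
$$\frac1{N_1}\sum_{t=1}^{N_1}\hat{\mathtt U}_t^{\pi_t}\le\frac{C_{\mathtt{Alg}}}{\sqrt{N_1}}.\tag{4}$$

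**Sub-optimality gap.** Let $g=\text{Sub-opt}(\hat\pi)$. Taking $\pi=\pi^*$ in (2) gives $g\le2\hat{\mathtt U}_1^{\pi^*}$. Taking $\pi=\pi_t$ in (2) and using (1) gives $g\le4\hat{\mathtt U}_t^{\pi_t}$ for every $t$. By (3) and (4) respectively,
$$g\sqrt{N_0/\mathtt C(\pi^*|\rho)}\le2\kappa\,C_{\mathtt{Alg}},\qquad g\sqrt{N_1}\le4C_{\mathtt{Alg}}.$$

**Regret.** Let $r=\text{Regret}(N_1)/N_1$. We may assume $r>\varepsilon$. Some episode $t$ has $\text{Sub-opt}(\pi_t)\ge r$. For that episode, $\mathtt C(\pi_t|\rho)\le\mathtt C(\pi^{-\varepsilon}|\rho)$, and $r\le2\hat{\mathtt U}_t^{\pi_t}$ by (1). So (3) gives the first inequality below. Averaging (1) over all episodes and using (4) gives the second:
$$r\sqrt{N_0/\mathtt C(\pi^{-\varepsilon}|\rho)}\le2\kappa\,C_{\mathtt{Alg}},\qquad r\sqrt{N_1}\le2C_{\mathtt{Alg}}.$$

In each case, add the two inequalities and use $\sqrt{x+y}\le\sqrt x+\sqrt y$. ∎

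**Remark B.1.** Suppose each oracle call is only known to be valid with probability $1-\delta$. A union bound gives both theorems with failure probability $(N_1+3)\delta$, and as usual one rescales $\delta$.

The gap bound keeps probability $1-O(\delta)$ even without rescaling. By Markov's inequality, at least half of the first $N_1$ calls are valid with probability at least $1-2\delta$. By (E), one of these has $\hat{\mathtt U}_t^{\pi_t}\le C_{\mathtt{Alg}}\sqrt{2/N_1}$. The gap argument needs validity only at that call and the last one. Theorem 3.1 therefore holds with probability at least $1-5\delta$, with $4\sqrt2$ in place of $4$.

## Appendix C. Proofs for Section 5

### C.1 Hard Instance

Put
$$n=N_0/c+N_1,\qquad\theta=1/\sqrt{2n}<1.$$
There is one state, $H=1$, and the action set is $\{-1,1/\sqrt c,1\}$. The behavior policy always plays $1/\sqrt c$. In the model $\mathcal M_\sigma$, $\sigma\in\{+1,-1\}$, action $a$ gives a Bernoulli reward with mean $(1+\sigma\theta a)/2$. This is also a two-dimensional linear bandit, with features $(1,a)/\sqrt2$ and parameter $(1,\sigma\theta)/\sqrt2$.

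Let $m(\pi)\in[-1,1]$ be the mean action of $\pi$. In $\mathcal M_\sigma$ the optimal policy plays $\sigma$, and
$$V^\pi=\frac{1+\sigma\theta\,m(\pi)}2,\qquad\text{Sub-opt}(\pi)=\frac\theta2\big(1-\sigma\,m(\pi)\big).\tag{5}$$

### C.2 Proof of Theorem 5.1

**Step 1: Compute the Coefficients.** Let $R$ be the minimax expected absolute error for estimating $\sigma$ from $\mathcal D_0$. It is attained, since there are finitely many datasets and estimates may be clipped to $[-1,1]$. It is positive, since every dataset is possible in both models.

Every minimax estimator has risk exactly $R$ in both models. Indeed, if its risk in $\mathcal M_\sigma$ were smaller, moving the estimate a small fraction of the way toward $-\sigma$ would bring both risks below $R$.

By (5), estimating $V^\pi$ is an affine rescaling of estimating $\sigma$, and $V^\pi$ is known when $m(\pi)=0$. Hence in both models
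$$\mathtt U(\pi)=\tfrac12\theta\,|m(\pi)|\,R,\qquad\mathtt C(\pi|\rho)=c\,m(\pi)^2\le c.$$
The value $c$ is attained by $\pi^*$ and by the policy that plays $-\sigma$. The latter has gap $\theta\ge1/\sqrt{2(N_0+N_1)}\ge\varepsilon$. This proves the first claim.

**Step 2: Multiply the Likelihood Ratios.** Fix an algorithm. Its history consists of its random seed and the $N_0+N_1$ offline and online action–reward pairs $(a_i,r_i)$. Let $\mathbb P_\pm$ be the laws of the history in the two models, and let $\mathbb P_0$ be its law when all rewards are fair coin flips. The rule for choosing actions is the same under all three laws, so
$$L_\pm:=\frac{d\mathbb P_\pm}{d\mathbb P_0}=\prod_i\big(1\pm\theta a_i(2r_i-1)\big).$$
Every history has $\sum_i a_i^2\le n$. Therefore
$$L_+L_-=\prod_i(1-\theta^2a_i^2)\ge1-\theta^2\sum_i a_i^2\ge\frac12.$$
For any real function $Z$ of the history, it follows that
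$$\mathbb P_+(Z\le0)+\mathbb P_-(Z\ge0)\ge\mathbb E_0\min\{L_+,L_-\}\ge\mathbb E_0\frac{L_+L_-}{L_++L_-}\ge\frac12\,\mathbb E_0\frac{1}{L_++L_-}\ge\frac14.$$
The last step is Jensen's inequality, with $\mathbb E_0[L_++L_-]=2$. Thus, for uniform $\sigma$, we have $\sigma Z\le0$ with probability at least $1/8$.

**Step 3: Bound the Gap and the Regret.** Take first $Z=m(\hat\pi)$ and then $Z=\sum_{t=1}^{N_1}m(\pi_t)$. By (5), the event $\sigma Z\le0$ implies $\text{Sub-opt}(\hat\pi)\ge\theta/2$ in the first case, and $\text{Regret}(N_1)\ge N_1\theta/2$ in the second. Since $\theta/2=1/\sqrt{8n}$, the theorem follows. ∎
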